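# The History Function Matters: Exponential Lower Bounds for Conditional Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional message passing neural networks are a general framework for link prediction on knowledge graphs. Their *history function* decides which of its earlier representations a node may read. Standard models read the previous one, while Neural Bellman-Ford Networks read only the initial one. Huang, Romero, Ceylan and Barceló proved that all history functions match the same Weisfeiler-Leman test, and suggested that the choice is theoretically irrelevant. We determine how far this equivalence extends for networks with sum aggregation and ReLU updates. Every history function captures their logic, but bounded ones pay an exponential price. A conjunctive rule with $k$ branches has a standard network of width three. A Bellman-Ford network needs $\Omega(2^k/k^3)$ neurons to beat guessing by a constant margin, whatever its depth, weights and decoder, and even with inverse edges and global readouts. This is tight up to a polynomial in $k$. We also classify all history functions: we determine which have the full expressive power of the standard one, and which simulate it with polynomial overhead.

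## 1 Introduction

Conditional message passing neural networks (C-MPNNs) [7] predict links by marking a source node and then passing messages. In layer $t+1$, a node combines the messages from layer $t$ with its own representation from layer $f(t)$, where $f$ is the history function. The choice $f(t)=t$ gives ordinary message passing. The choice $f(t)=0$ gives Neural Bellman-Ford Networks (NBFNets) [12].

Huang et al. [7, Theorem 5.1] show that, on any given graph and for any $f$, some C-MPNN distinguishes the same pairs as the relational Weisfeiler-Leman test $\mathsf{rawl}_2$. They take this as evidence that the history function has no theoretical relevance. Their network, however, is built for the given graph and grows with it. Their logical characterization [7, Theorem 5.2] gives one small network for all graphs, but its construction uses $f(t)=t$.

We ask whether the equivalence of history functions survives when one network must work on many graphs, or when neurons are counted. We study the basic architecture of [7], in which sum aggregation is followed by a linear map and an activation. This is also the form of NBFNets with sum aggregation. The results are as follows.

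- **The logic is captured, at exponential cost.** Every formula $\varphi$ of the logic of [7] is captured with any history function and $2^{O(|\varphi|)}$ neurons. For bounded history functions, $2^{\Omega(|\varphi|)}$ neurons can be necessary. This holds even on average, over graphs with one relation type and $2^{O(|\varphi|)}$ nodes.
- **The cost has an algebraic description.** For every rule that tests a Boolean function of $k$ path conditions at a neighbor of the target, we determine the optimal size up to polynomial terms in $k$. It is the sparsity of a polynomial representing that function.
- **History functions can be classified.** A history function has the expressive power of $f(t)=t$ exactly when it is unbounded. It simulates $f(t)=t$ with polynomial overhead exactly when its *history depth* grows polynomially. The second statement also holds when updates are multilayer perceptrons of any fixed depth.

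## 2 Related work and motivation

The closest work is [7], whose translation from logic to networks builds on Barceló et al. [4]. Such translations evaluate one connective per layer and keep intermediate results at the node. The same device reduces multilayer updates to single-layer ones, as noted in the survey [9]. It requires a node to remember its state, and we show that nothing replaces it in general. To our knowledge, no size or expressiveness separation between history functions of C-MPNNs was known.

Kuusisto and Reiter [10] study *forgetful* distributed automata, a finite-state analogue of $f(t)=0$. They show that forgetting makes emptiness decidable. Their messages travel in one direction. With inverse edges or readouts, a node can send data out and receive it back, and our lower bounds must exclude this.

Known limitations of ReLU networks on graphs concern the simulation of color refinement [1, 8] and injectivity on multisets [2]. Other separations compare activation functions [3], or sum pooling with pairwise pooling for analytic networks [13]. In our separations both sides have the same activation, aggregation and messages.

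We borrow three ideas. Exchanging the odd and even vertices of a cube comes from Cai, Fürer and Immerman [5]. Annihilating ridge functions by differences along their level sets is classical [6]. The folding map and the counting of linear pieces in Appendix A.5 are Telgarsky's [11].

## 3 Background

### 3.1 Knowledge graphs and classifiers

**Knowledge graphs.** A knowledge graph $G=(V,E,R,\eta)$ has facts $r(w,v)\in E$ with $r\in R$, and a pair coloring $\eta:V^2\to\mathcal C$. The finite sets $R$ and $\mathcal C$ are fixed. We write $\mathcal N_r(v)=\{w\mid r(w,v)\in E\}$. A *classifier* assigns a truth value to each instance $(G,u,v)$, where $u$ is the source and $v$ the target.

Except in Theorem 4.1, we use the *equality coloring*, which records only whether two nodes are equal. This is the standard initialization of NBFNets. For a fixed relation $r$, let $\omega_j(v)$ be the number of $r$-walks of length $j$ from $u$ to $v$.

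**Logic.** The logic $\mathsf{rFO}^3_{\rm cnt}$ of [7] is generated from color atoms by Boolean connectives and the formulas $\exists^{\ge N}z\,(\varphi(x,z)\wedge r(z,y))$. Its extension $\mathsf{erFO}^3_{\rm cnt}$ also allows $\neg r(z,y)$ in place of $r(z,y)$. The size $|\varphi|$ is the number of distinct subformulas plus the total binary length of their thresholds $N$.

### 3.2 Conditional message passing neural networks

**Networks.** A *history function* is a non-decreasing $f:\mathbb N\to\mathbb N$ with $f(t)\le t$. We write $\mathrm{id}$ for $f(t)=t$. Fix the query relation and the source $u$. An *$f$-network* with $T\ge1$ layers starts from the one-hot encoding $\mathbf h_v^{(0)}$ of $\eta(u,v)$ and computes

$$
\mathbf h_v^{(t+1)}=U^{(t)}\Big(W^{(t)}\mathbf h_v^{(f(t))}+\sum_{r}\sum_{w\in\mathcal N_r(v)}W_r^{(t)}\mathbf h_w^{(t)}+W_{\rm read}^{(t)}\sum_{w\in V}\mathbf h_w^{(t)}+\mathbf b^{(t)}\Big).
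$$

Here $r$ ranges over $R$ and the inverse relations, and the weights are arbitrary reals. By default $U^{(t)}$ is the ReLU function $\sigma(x)=\max(x,0)$, applied coordinatewise. For *$\ell$-layer updates*, $U^{(t)}$ is $\sigma$ followed by $\ell-1$ further ReLU layers.

All three message functions of [7] are linear in $\mathbf h_w^{(t)}$, so they are covered. So is any initialization that depends only on the color. A truncated ReLU is a difference of two ReLUs, so our lower bounds apply to it up to a factor of two.

**Size and decoding.** The *size* of a network is its total number of ReLU neurons over all layers. A *decoder* is an arbitrary function from the final representation $\mathbf h_v^{(T)}$ to truth values. A network *captures* a classifier if its decoded output is correct on every instance.

A network is *plain* if it has no readout, no inverse relations, and a linear threshold decoder. Our small networks are plain, while our lower bounds apply to all networks.

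## 4 Characterizing the role of the history function

### 4.1 Logical classifiers

The translation from logic to networks in [7] extends to every history function.

**Theorem 4.1.** *Let $f$ be a history function. Every $\varphi\in\mathsf{rFO}^3_{\rm cnt}$ is captured by a plain $f$-network of size at most $3|\mathcal C|\,|\varphi|\,2^{|\varphi|}$. With readouts, the same bound holds for $\mathsf{erFO}^3_{\rm cnt}$.*

For $f=\mathrm{id}$, the construction of [7] has size $O(|\varphi|^2)$. We show that the exponential cannot be avoided when $f$ is bounded. Fix an integer $c\ge2$; for NBFNets, take $c=2$. Let $\mathrm{walk}_0(x,y)$ be $x=y$, let $\mathrm{walk}_{j+1}(x,y)$ be $\exists z\,(\mathrm{walk}_j(x,z)\wedge r(z,y))$, and put

$$
\rho_k(x,y)=\exists z\,\Big(\bigwedge_{i=1}^k\mathrm{walk}_{c+i}(x,z)\ \wedge\ r(z,y)\Big).
$$

This is a conjunctive rule over one relation, and $|\rho_k|=O(k)$.

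**Theorem 4.2.** *For every $k\ge6$ the following hold.*

1. *A plain $\mathrm{id}$-network of width $3$ with $c+k+2$ layers captures $\rho_k$.*
2. *There is a distribution on instances with $2^{O(k)}$ nodes, under which $\rho_k$ holds with probability $1/2$, with the following property. For every history function $f\le c$, every $f$-network of size $m$ is correct with probability at most*
$$\frac12+\frac{mk^3}{2^{k+1}}.$$

*In particular, capturing $\rho_k$ with $f\le c$ requires $m\ge2^k/k^3$.*

Thus, on graphs with $n$ nodes, a rule of size $O(\log n)$ can require $n^{\Omega(1)}$ neurons.

The proof uses graphs in which each candidate for $z$ is described by its vector of $k$ walk counts. Symmetry prevents a candidate from recovering private data through its neighbors. Each neuron, at any depth, therefore applies a single ReLU to an affine function of this vector. We then exchange the odd and even vertices of a random cube of vectors. This changes the truth of $\rho_k$, but each neuron notices it with exponentially small probability.

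### 4.2 An algebraic characterization of size

For $\Phi:\{0,1\}^k\to\{0,1\}$, let $\rho_\Phi$ be $\rho_k$ with the conjunction replaced by $\Phi(\mathrm{walk}_{c+1}(x,z),\dots,\mathrm{walk}_{c+k}(x,z))$. For $S\subseteq[k]$, put $Z_S(\xi)=\prod_{i\in S}(1-\xi_i)$. The *sparsity* $\mathrm{sp}(\Phi)$ is the least number of functions $Z_S$ having a real linear combination that is zero on $\Phi^{-1}(0)$ and positive on $\Phi^{-1}(1)$.

**Theorem 4.3.** *For every history function $f\le c$ and every $\Phi$, the least size $m$ of an $f$-network capturing $\rho_\Phi$ satisfies*

$$\frac{\mathrm{sp}(\Phi)}{(k+1)^3}\le m\le\mathrm{sp}(\Phi)+(c+k)^2 .$$

*The upper bound is attained by a plain network.*

Disjunction is represented by $1-Z_{[k]}$, so it is cheap. Conjunction is represented only by positive multiples of $\prod_i(1-Z_{\{i\}})$, so its sparsity is $2^k$. The bound in Theorem 4.2 is therefore tight up to a factor $O(k^3)$. For all these rules, depth, inverse edges, readouts and arbitrary decoders together save only polynomial terms in $k$.

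### 4.3 Classifying all history functions

Define the *history depth* by

$$D_f(0)=0,\qquad D_f(t+1)=1+D_f(f(t)).$$

It counts the updates along the chain of states that a node itself remembers. For $t\ge1$, it equals $t$ for $\mathrm{id}$, equals $\lfloor\log_2(t+1)\rfloor$ for $f(t)=\lfloor t/2\rfloor$, and equals $1$ for NBFNets.

**Theorem 4.4.** *Let $f$ be a history function.*

1. *The $f$-networks and the $\mathrm{id}$-networks capture the same classifiers if and only if $f$ is unbounded.*
2. *Fix $\ell\ge1$ and use $\ell$-layer updates. Every $\mathrm{id}$-network has an equivalent $f$-network of polynomially related size if and only if there is $\delta>0$ with $D_f(t)\ge t^\delta$ for all large $t$.*
3. *For each $k\ge3$, there is a classifier $\mathrm{odd}_k$ captured by a plain $\mathrm{id}$-network of width $2$ with $k+6$ layers, such that every $f$-network of size $m$ with $\ell$-layer updates that captures it satisfies*
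$$(m+1)^{\ell D_f(m)+1}>2^{k-3}.$$

By item 1, some classifier with a fixed standard network is beyond NBFNets of every size. By item 3, their exponential disadvantage persists for updates of any fixed depth. The function $f(t)=\lfloor t/2\rfloor$ lies in between: it has full expressive power, but needs size $2^{\Omega(\sqrt k)}$ for $\mathrm{odd}_k$.

Some restriction on updates is necessary. With $f=0$, a node can receive the entire histories of its neighbors and recompute its own. This has polynomial size, but uses updates as deep as the simulated network. Item 3 shows that polynomial size requires update depth $\Omega(k/\log k)$ for $\mathrm{odd}_k$.

## 5 Outlook and limitations

The equivalence of history functions in [7] holds for distinguishing pairs in a given graph, and it extends to capturing their logic. For sum-ReLU networks it does not extend to efficiency or to general classifiers. The experiments of [7] found little difference between $f(t)=0$ and $f(t)=t$. They do not conflict with our results, since they use benchmark data and an implementation with shortcut connections. A shortcut from the previous layer supplies exactly the memory that our lower bounds deny.

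Our proofs do not cover max aggregation, principal neighborhood aggregation, or layer normalization. Theorems 4.2, 4.3 and 4.4(1) concern single-layer updates, and $\rho_k$ becomes easy with two-layer updates. We leave open whether short formulas of $\mathsf{rFO}^3_{\rm cnt}$ give a superpolynomial separation in that case.

## References

[1] A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.

[2] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[3] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. The Boolean power of ReLU. arXiv:2608.12617, 2026.

[4] P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.

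[5] J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[6] P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. SIAM J. Sci. Stat. Comput., 1984.

[7] X. Huang, M. Romero, İ. İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. NeurIPS, 2023. arXiv:2302.02209.

[8] S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

[9] A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

[10] A. Kuusisto, F. Reiter. Emptiness problems for distributed automata. arXiv:1705.02609, 2017.

[11] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[12] Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman-Ford networks: a general graph neural network framework for link prediction. NeurIPS, 2021.

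[13] A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.

## A Proofs of technical statements

### A.1 A family of hard graphs

Fix $c\ge2$ and $k,N\ge1$. For a finite multiset $\mu$ over $\{0,\dots,N\}^k$, define a graph $G(\mu)$ with the single relation $r$ as follows.

- There is a directed path $u=u_1\to\dots\to u_k$, and there are two targets $v_0,v_1$.
- For each $i\in[k]$ and $\varepsilon\in\{0,1\}$, there is a directed path with $c-2$ edges from an *entry* $(i,\varepsilon)$ to a *hub* $(i,\varepsilon)$. There is an edge from $u_i$ to the entry $(i,0)$.
- The hub $(i,\varepsilon)$ has edges to $N$ *ports* $(i,\varepsilon,j)$, where $j\in\mathbb Z_N$.
- For each occurrence of $n$ in $\mu$, each $\varepsilon$, and each $j_0\in\mathbb Z_N$, there is a *middle node* of *type* $(n,\varepsilon)$ with an edge to $v_\varepsilon$. For each $i\in[k]$ and $0\le j<N$, it receives an edge from the port $(i,\varepsilon,j_0+j)$ if $j<n_i$, and from the port $(i,1-\varepsilon,j_0+j)$ otherwise.

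The graph has $O(kc+kN+N|\mu|)$ nodes. We always query the pair $(u,v_0)$. The in-neighbors of $v_0$ are the middle nodes $z$ of types $(n,0)$, and they satisfy

$$\omega_{c+i}(z)=n_i\qquad(i\in[k]).\tag{1}$$

**Lemma A.1.** *Fix $\mu$ and an $f$-network with $T$ layers and $\ell$-layer updates. There are vector-valued functions $g_\varepsilon^{(t)}$ on $\mathbb R^k$, for $\varepsilon\in\{0,1\}$ and $0\le t\le T$, with the following properties.*

*(a) The function $g_\varepsilon^{(0)}$ is a constant one-hot vector. For suitable matrices $B_\varepsilon^{(t)}$ and vectors $\beta_\varepsilon^{(t)}$,*
$$g_\varepsilon^{(t+1)}(n)=U^{(t)}\big(W^{(t)}g_\varepsilon^{(f(t))}(n)+B_\varepsilon^{(t)}n+\beta_\varepsilon^{(t)}\big).$$

*(b) The function $g_\varepsilon^{(t)}$ is constant for $t\le c$.*

*(c) The network gives the same answer on $G(\mu)$ and $G(\mu')$ whenever, for all $t<T$, all $\varepsilon$, and all affine $\alpha:\mathbb R^k\to\mathbb R$,*
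$$\sum_{n\in\mu'}\alpha(n)\,g_\varepsilon^{(t)}(n)=\sum_{n\in\mu}\alpha(n)\,g_\varepsilon^{(t)}(n).\tag{2}$$

*Proof.* A middle node of type $(n,\varepsilon)$ has $n_i$ in-neighbors among the ports $(i,\varepsilon,\cdot)$ and $N-n_i$ among the ports $(i,1-\varepsilon,\cdot)$. For each occurrence of $n$, a port $(i,\varepsilon,j)$ has $n_i$ out-neighbors of type $(n,\varepsilon)$ and $N-n_i$ of type $(n,1-\varepsilon)$. These numbers do not depend on $j$ or $j_0$. By induction, middle nodes of one type share their representations, and so do ports with the same $(i,\varepsilon)$.

Let $\mathbf p_{i,\varepsilon}^{(t)}$ be the port representations in $G(\mu)$. The ports send a middle node of type $(n,\varepsilon)$ the total message

$$W_r^{(t)}\sum_i\Big(n_i\big(\mathbf p_{i,\varepsilon}^{(t)}-\mathbf p_{i,1-\varepsilon}^{(t)}\big)+N\mathbf p_{i,1-\varepsilon}^{(t)}\Big).$$

Let $B_\varepsilon^{(t)}n$ be the part that is linear in $n$. Let $\beta_\varepsilon^{(t)}$ collect the remaining part, the inverse message from $v_\varepsilon$, the readout term and the bias, all evaluated in $G(\mu)$. Let $g_\varepsilon^{(0)}$ be the initial vector of a non-source node. The recursion in (a) now defines $g_\varepsilon^{(t)}$ on all of $\mathbb R^k$. It gives the representations of the middle nodes of $G(\mu)$.

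For (b), exchanging $\varepsilon$ with $1-\varepsilon$ is an automorphism $w\mapsto\bar w$ of the graph with $u_1,\dots,u_k$ deleted. Only entries are adjacent to deleted nodes. We claim that $\mathbf h_w^{(t)}=\mathbf h_{\bar w}^{(t)}$ if $w$ is a remaining node at undirected distance at least $t$ from all entries. This is clear for $t=0$. In the inductive step, $w$ is not an entry, so the automorphism matches its neighbors with those of $\bar w$. The hypothesis applies to these neighbors at layer $t$ and to $w$ at layer $f(t)$. The readout is common to all nodes, so the claim follows.

Ports have distance $c-1$ from the entries. Hence $B_\varepsilon^{(t)}=0$ for $t\le c-1$, which gives (b).

For (c), we show by induction on $t$ that two things hold in $G(\mu')$: non-middle nodes have the same representations as in $G(\mu)$, and middle nodes of type $(n,\varepsilon)$ have representation $g_\varepsilon^{(t)}(n)$. The contributions of middle nodes to targets, ports and the readout are linear combinations of the sums in (2), with $\alpha\in\{1,n_i,N-n_i\}$. These are unchanged. So non-middle nodes receive the same inputs, and middle nodes follow the same recursion (a). ∎

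The functions $g_\varepsilon^{(t)}$ depend on $\mu$, because inverse edges and readouts let the network adapt to the graph. In each application we therefore fix $\mu$ first, and make it rich enough to contain every perturbation we might need.

**Lemma A.2.** *Fix $\mu$ and an $f$-network of size $m$, with $f\le c$ and single-layer updates. There is a set $\Lambda$ of at most $2m$ affine functions on $\mathbb R^k$ such that the network gives the same answer on $G(\mu)$ and $G(\mu')$ whenever*

$$\sum_{n\in\mu'}\alpha(n)\,\sigma(\lambda(n))=\sum_{n\in\mu}\alpha(n)\,\sigma(\lambda(n))\qquad\text{for all }\lambda\in\Lambda\text{ and all affine }\alpha .$$

*Proof.* By Lemma A.1(b), $g_\varepsilon^{(f(t))}$ is constant. By (a), each coordinate of $g_\varepsilon^{(t+1)}$ is then $\sigma\circ\lambda$ for an affine $\lambda$. Layers $1,\dots,T-1$ contribute at most $2(m-1)$ such functions. Add the constant function $1$ for layer $0$, and apply (c). ∎

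A *cube* of dimension $s$ is a family of points $n^A=n^\emptyset+\sum_{i\in A}e_i$, indexed by $A\subseteq[s]$. The integer vectors $e_i$ need not be distinct. A vertex $n^A$ is *odd* or *even* according to the parity of $|A|$. An affine function $\lambda$ is *blind* to the cube if there is a three-element set $I\subseteq[s]$ such that the truth of $\lambda(n^A)>0$ depends only on $A\setminus I$.

**Lemma A.3.** *If $\lambda$ is blind to a cube and $\alpha$ is affine, then $\sum_A(-1)^{|A|}\alpha(n^A)\,\sigma(\lambda(n^A))=0$.*

*Proof.* Fix $A\setminus I$. Then $\alpha(n^A)\sigma(\lambda(n^A))$ is a polynomial of degree at most two in the three indicators $[i\in A]$, $i\in I$. Its alternating sum over these indicators vanishes. ∎

Suppose that every $\lambda\in\Lambda$ is blind to a cube in $\{0,\dots,N\}^k$ whose odd vertices lie in $\mu$, counted with multiplicity. By the last two lemmas, replacing those vertices by the even ones does not change the network's answer.

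### A.2 Proof of Theorem 4.1

We first compute point indicators. For $p\in\mathbb N^d$, put $B=2+\sum_ip_i$ and $\lambda(n)=\sum_{i=1}^d(B^d+B^{i-1})n_i$. Suppose $n\in\mathbb N^d$ and $\lambda(n)=\lambda(p)$. Since $\sum_iB^{i-1}p_i<B^d$, we get $\sum_in_i\le\sum_ip_i<B$. Comparing digits in base $B$ gives $n=p$. So, with $\tau=\lambda(n)-\lambda(p)\in\mathbb Z$,

$$[n=p]=\sigma(\tau+1)-2\sigma(\tau)+\sigma(\tau-1).\tag{3}$$

Let $\psi_1,\dots,\psi_J$ be the counting subformulas of $\varphi$, with thresholds $N_j$. We maintain the following invariant: every real function of the color of $(u,v)$ and of the truth values of the $\psi_j$ of quantifier depth at most $t$ is a linear function of $\mathbf h_v^{(t)}$. It holds for $t=0$.

Consider layer $t+1$. If $\psi_j$ has depth at most $t+1$, its number $n_j$ of witnesses is linear in the aggregated messages, by the invariant. For a negated relation, subtract the count over neighbors from the count given by the readout. The color indicators are linear in $\mathbf h_v^{(f(t))}$.

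The functions required by the invariant are spanned by the products

$$[\eta(u,v)=\gamma]\prod_{j\in S}[n_j<N_j],$$

where $\gamma\in\mathcal C$ and $S$ is a set of such indices $j$. Put $n_0=1-[\eta(u,v)=\gamma]$. The product is a sum of $\prod_{j\in S}N_j$ point indicators in the variables $n_0$ and $(n_j)_{j\in S}$.

By (3), a layer of width $3|\mathcal C|\prod_j(1+N_j)\le3|\mathcal C|2^{|\varphi|}$ suffices. After at most $|\varphi|$ layers, the truth value of $\varphi$ is linear in the representation. ∎

### A.3 Proof of Theorem 4.2

**Item 1.** In each layer $t\le c+k$, use three neurons. The first computes $\omega_t(v)=\sum_{w\in\mathcal N_r(v)}\omega_{t-1}(w)$. The second computes $\sigma(1-\omega_t(v))$ from the same sum if $t>c$, and is zero otherwise. The third adds the node's own second and third neurons from the previous layer, starting from zero.

After layer $c+k$, the last two neurons sum to the number $q$ of missing walk lengths. The next layer computes $\sigma(1-q)$. The last layer sums this over in-neighbors, and the decoder tests positivity.

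**Item 2.** Put $s=\lfloor k/2\rfloor\ge3$ and $N=10\cdot4^k$. A *slab* is a set $\{a\in[N]^k:|w\cdot a+b|\le1\}$ with $\|w\|_\infty=1$.

*Step 1: a small sample.* There is a list $\mathcal A$ of $N^2$ points of $[N]^k$ such that every slab contains at most a fraction $4^{-k}$ of its entries.

To see this, round $w$ to multiples of $1/(kN)$ and round $b$ to an integer. This changes $w\cdot a+b$ by at most $1$ and preserves $\|w\|_\infty=1$. So every nonempty slab lies in one of at most $(2kN+5)^{k+1}$ sets of the form $\{a:|w'\cdot a+b'|\le2\}$. Each such set has density at most $5/N$, as one sees by varying a coordinate with $|w'_i|=1$.

Draw $N^2$ independent uniform points. By the Chernoff bound, a given set receives at least $10N$ of them with probability at most $e^{-5N/3}$. Since $(k+1)\ln(2kN+5)<5N/3$, a union bound gives the list.

*Step 2: the distribution.* For $S\subseteq[k]$ with $|S|=s$ and an entry $a$ of $\mathcal A$, define a cube indexed by $A\subseteq S$:

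$$n^A_i=\begin{cases}0&i\in A,\\1&i\in S\setminus A,\\a_i&i\notin S.\end{cases}$$

Let $\mu$ be the multiset sum of the odd vertices of all these cubes. Obtain $\mu_{S,a}$ from $\mu$ by replacing the odd vertices of the cube $(S,a)$ with its even vertices.

Every vector in $\mu$ has a zero coordinate, whereas $\mu_{S,a}$ contains the positive vector $n^\emptyset$. By (1), $\rho_k$ is false on $G(\mu)$ and true on $G(\mu_{S,a})$. The distribution returns $G(\mu)$ with probability $1/2$. Otherwise it returns $G(\mu_{S,a})$ for independent uniform $S$ and $a$. All these graphs have $2^{O(k)}$ nodes.

*Step 3: one neuron.* Fix $\lambda(n)=w\cdot n+b$, and order the coordinates by non-increasing $|w_i|$. The set $S$ contains the first $s-2$ coordinates with probability

$$\binom{k-s+2}{2}\Big/\binom ks\le\binom{k-1}{2}\frac{k+1}{2^k}.$$

Suppose that it does not, and let $j$ be the first coordinate outside $S$. At most $s-3$ coordinates precede $j$. Hence there is $I\subseteq S$ with $|I|=3$ and $|w_i|\le|w_j|$ for all $i\in I$. If $w_j=0$, then $\lambda$ is blind to the cube.

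Otherwise, $|w_j|=\max_{i\notin S}|w_i|>0$. For each $A$, the points $a$ with $|\lambda(n^A)|\le|w_j|$ therefore form a slab. Except with probability $2^s4^{-k}\le2^{-k}$, we have $|\lambda|>|w_j|$ at every vertex. Changing one coordinate in $I$ changes $\lambda$ by at most $|w_j|$, so it preserves the sign. Again $\lambda$ is blind.

Altogether, $\lambda$ fails to be blind with probability at most

$$\Big(\binom{k-1}2(k+1)+1\Big)2^{-k}\le\frac{k^3}{2^{k+1}}.$$

*Step 4: the network.* Apply Lemma A.2 to $\mu$. The resulting set $\Lambda$ does not depend on $(S,a)$. Except with probability $mk^3/2^k$, all its members are blind to the chosen cube. In that event the answers on $G(\mu)$ and $G(\mu_{S,a})$ agree.

If the network is wrong on $G(\mu)$, its accuracy is at most $1/2$. Otherwise its accuracy is at most $1/2+mk^3/2^{k+1}$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** In each layer $t<c+k$, store $\omega_0,\dots,\omega_t$. The value $\omega_0$ is copied from layer $f(t-1)$, and the others are sums over in-neighbors.

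Let $P$ be a combination witnessing $\mathrm{sp}(\Phi)$. For each $Z_S$ occurring in $P$, layer $c+k$ computes its value as $\sigma(1-\sum_{i\in S}\omega_{c+i})$. One final neuron sums $P$ over the in-neighbors of the target. The sum is positive exactly when $\rho_\Phi$ holds. The size is at most $\mathrm{sp}(\Phi)+(c+k)^2$.

**Lower bound.** Write $F_b=\Phi^{-1}(b)$. We use Gordan's theorem: a subspace of $\mathbb Q^X$ either contains a strictly positive vector or is orthogonal to a nonzero nonnegative vector.

Let $\mathcal M$ be any family of fewer than $\mathrm{sp}(\Phi)$ functions $Z_S$. Let $L$ be its rational span, and let $L_0$ consist of the members of $L$ that vanish on $F_0$. No member of $L_0$ is strictly positive on $F_1$. By Gordan's theorem, some nonzero nonnegative vector supported on $F_1$ lies in $L_0^\perp=L^\perp+\mathbb Q^{F_0}$.

After scaling, we obtain $\nu_{\mathcal M}:\{0,1\}^k\to\mathbb Z$ that is orthogonal to $\mathcal M$, nonnegative on $F_1$, and positive somewhere on $F_1$. There are finitely many families $\mathcal M$, so some integer $H$ bounds all values $|\nu_{\mathcal M}(\xi)|$.

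Now take a network of size $m$ with $m(k+1)^3<\mathrm{sp}(\Phi)$. Put $N=2^{4km}$. Let $\mu$ contain $H$ copies of every $n\in\{0,\dots,N\}^k$ with $([n_i>0])_{i\in[k]}\in F_0$. Then $\rho_\Phi$ is false on $G(\mu)$. Obtain $\Lambda$ from Lemma A.2.

Choose $a_1,\dots,a_k\in\{1,2,4,\dots,N\}$ so that, for every $\lambda(n)=w\cdot n+b$ in $\Lambda$, the nonzero numbers among

$$|b|,\ |w_1|a_1,\ \dots,\ |w_k|a_k$$

differ pairwise by a factor of at least two. This can be done greedily. Each earlier number excludes at most two values of $a_i$, so at most $4km$ of the $4km+1$ values are excluded.

For $\xi\in\{0,1\}^k$, put $n(\xi)=(a_1\xi_1,\dots,a_k\xi_k)$. The largest nonzero term of $\lambda(n(\xi))$, if there is one, outweighs all the others together. Order the coordinates by non-increasing $|w_i|a_i$, and let $C_j$ be the set of the first $j$. The sign of $\lambda(n(\xi))$ depends only on the first coordinate at which $\xi$ equals $1$, or on there being none. These events have indicators $Z_{C_{j-1}}-Z_{C_j}$ and $Z_{C_k}$. Hence $[\lambda(n(\xi))>0]$ is in the span of $Z_{C_0},\dots,Z_{C_k}$.

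For affine $\alpha$, the product $\alpha(n(\xi))\lambda(n(\xi))$ is in the span of the $Z_S$ with $|S|\le2$. Also $Z_SZ_C=Z_{S\cup C}$. So all the functions $\alpha(n(\xi))\sigma(\lambda(n(\xi)))$, for one $\lambda$, lie in the span of at most

$$(k+1)\Big(1+k+\binom k2\Big)\le\frac{(k+1)^3}{2}$$

functions $Z_S$. Taking the union over $\Lambda$ gives a family $\mathcal M$ with $|\mathcal M|\le m(k+1)^3<\mathrm{sp}(\Phi)$.

Form $\mu'$ by adding $\nu_{\mathcal M}(\xi)$ to the multiplicity of $n(\xi)$, for each $\xi$. The multiplicities remain nonnegative by the choice of $H$. The rule $\rho_\Phi$ is true on $G(\mu')$. By Lemma A.2, the network gives the same answer as on $G(\mu)$, so it does not capture $\rho_\Phi$. ∎

### A.5 Proof of Theorem 4.4

Since $f$ is non-decreasing and $f(t)\le t$, induction gives

$$D_f(t)\le D_f(t+1)\le D_f(t)+1 .$$

If $f$ is unbounded, then so is $D_f$: given $t_0$, any $t$ with $f(t)\ge t_0$ has $D_f(t+1)>D_f(t_0)$.

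**Proposition A.4.** *Use $\ell$-layer updates. Every $f$-network of size $m$ has an equivalent $\mathrm{id}$-network of size $O(\ell m^2)$. If $D_f(L)=T$, then every $\mathrm{id}$-network with $T$ layers and size $m$ has an equivalent $f$-network of size $O(\ell Lm)$.*

*Proof.* All representations are nonnegative, so ReLU layers can copy them. For the first claim, keep all earlier representations at the node.

For the second, let $\mathbf h^{(j)}$ be the representations of the $\mathrm{id}$-network. At layer $t\ge1$, the new network stores $(\mathbf h^{(j)},\mathbf h^{(j-1)})$ for $j=D_f(t)$.

Consider layer $t+1$, and put $j=D_f(t+1)$. The node's own state at layer $f(t)$ contains $\mathbf h^{(j-1)}$, because $D_f(f(t))=j-1$. Every state at layer $t$ also contains $\mathbf h^{(j-1)}$, because $D_f(t)\in\{j-1,j\}$. So the layer can compute $\mathbf h^{(j)}$ and copy $\mathbf h^{(j-1)}$. Layer $L$ contains $\mathbf h^{(T)}$. ∎

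This proves the "if" directions of items 1 and 2. For item 2, use $T\le m$ to choose $L=O(m^{1/\delta})$. The next proposition completes item 1.

**Proposition A.5.** *Let $\mathrm{cmp}$ hold when some $z\in\mathcal N_r(v)$ has both $\omega_{c+1}(z)>\omega_{c+3}(z)$ and $\omega_{c+2}(z)>\omega_{c+3}(z)$. A plain $\mathrm{id}$-network of width $3$ captures $\mathrm{cmp}$. No $f$-network with $f\le c$ and single-layer updates captures it.*

*Proof.* The $\mathrm{id}$-network computes and stores the three counts. It then computes $\sigma(1+\omega_{c+3}-\omega_{c+i})$ for $i=1,2$. It applies $\sigma$ to one minus their sum, and finally sums over in-neighbors.

Now take an $f$-network of size $m$, and set

$$J=2m,\qquad B=3J\,8^J+1,\qquad K=8J(B+1),\qquad M=B+3J(K+1).$$

Use the graphs of Appendix A.1 with $k=3$ and $N=2M$. Identify a lattice point $\xi\in[-M,M]^2$ with $(M+\xi_1,M+\xi_2,M)$. By (1), $\mathrm{cmp}$ holds exactly when the multiset meets the quadrant $Q=\{\xi:\xi_1>0,\ \xi_2>0\}$. Let $\mu$ contain $8^J$ copies of every lattice point of the square outside $Q$.

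Take $\Lambda$ from Lemma A.2 and restrict its members to this plane. Constant functions are blind to every cube of dimension at least three, so discard them. Rescale the others by positive factors so that their gradients are unit vectors. Adding further functions if necessary, call them $\lambda_1,\dots,\lambda_J$.

Choose a unit vector $\theta$ with nonnegative coordinates that makes an angle of at least $\pi/(8J)$ with each line $\mathbb R\nabla\lambda_j$. This is possible because the excluded angles have total measure at most $\pi/4$. For each $j$, there is then a unit vector $d_j\perp\nabla\lambda_j$ with

$$\theta\cdot d_j\le-\sin\frac{\pi}{8J}\le-\frac1{4J}.$$

Let $e_j$ be a lattice point nearest to $Kd_j$. Then

$$|\nabla\lambda_j\cdot e_j|\le1,\qquad\theta\cdot e_j\le-2B-1,\qquad\|e_j\|\le K+1 .$$

Consider the cube of dimension $3J$ with base point $p\in[B]^2$, in which each $e_j$ is used three times. It lies in $[-M,M]^2$. Its base point is in $Q$. Every other vertex has negative inner product with $\theta$, because $\theta\cdot p\le2B$, and so lies outside $Q$. In particular, $\mu$ contains the odd vertices with their multiplicities.

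Fix $j$ and one of the $8^J$ vertices. At most $3B$ choices of $p$ give $|\lambda_j|\le1$ at this vertex, since some coordinate of $\nabla\lambda_j$ has absolute value at least $1/\sqrt2$. As $3J\,8^JB<B^2$, we can choose $p$ so that $|\lambda_j|>1$ at all vertices, for all $j$.

A step along $e_j$ now preserves the sign of $\lambda_j$. Thus every $\lambda_j$ is blind to the cube. Replacing the odd vertices by the even ones makes $\mathrm{cmp}$ true and leaves the network's answer unchanged. ∎

**Item 3.** Let $\mathrm{odd}_k$ hold when some $z\in\mathcal N_r(v)$ has $\omega_3(z)$ odd and less than $2^k$.

An $\mathrm{id}$-network computes $\omega_3$ in three layers, and $\xi=\sigma(2^k-\omega_3)$ in a fourth. For $j=k-1,\dots,0$, it replaces $\xi$ by

$$|\xi-2^j|=\sigma(\xi-2^j)+\sigma(2^j-\xi).$$

The steps with $j\ge1$ preserve parity and end in $\{0,1,2\}$. After the step $j=0$, the value is $0$ if the original $\xi$ was odd, and $1$ otherwise. One layer computes $\sigma(1-\xi)$ and another sums over in-neighbors. This gives width $2$ and $k+6$ layers.

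For the lower bound, use the graphs of Appendix A.1 with $c=2$, one-dimensional vectors, and $N=2^k$. Let $\mu$ contain three copies of each even number in $[0,N]$. Then $\mathrm{odd}_k$ is false on $G(\mu)$.

Take an $f$-network of size $m$ with $\ell$-layer updates. The functions $g_\varepsilon^{(t)}$ of Lemma A.1 are continuous piecewise affine functions of one variable. A ReLU layer of width at most $m$ splits each piece into at most $m+1$ pieces. By Lemma A.1(a), $g_\varepsilon^{(t)}$ therefore has at most $(m+1)^{\ell D_f(t)}$ pieces. Since $T\le m$, the functions with $t<T$ have fewer than $2m(m+1)^{\ell D_f(m)}$ breakpoints in total.

Suppose that $(m+1)^{\ell D_f(m)+1}\le2^{k-3}$. Then one of the $2^{k-2}$ disjoint intervals $[4j,4j+3]\subseteq[0,N]$ contains no breakpoint. On it, every $\alpha\,g_\varepsilon^{(t)}$ is a polynomial of degree at most two, so its third difference vanishes.

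Remove from $\mu$ one copy of $4j$ and three copies of $4j+2$. Add three copies of $4j+1$ and one copy of $4j+3$. This preserves (2) and makes $\mathrm{odd}_k$ true. By Lemma A.1(c), the network does not capture $\mathrm{odd}_k$.

**Item 2, "only if".** After padding its updates with identity layers, the $\mathrm{id}$-network for $\mathrm{odd}_k$ has size $O(\ell k)$. A polynomial simulation gives an integer $C$ and, for all large $k$, an $f$-network for $\mathrm{odd}_k$ of size at most $k^C$. By item 3 and the monotonicity of $D_f$,

$$\big(\ell D_f(k^C)+1\big)\log_2(k^C+1)>k-3 .$$

Hence $D_f(k^C)\ge\sqrt k$ for all large $k$. Taking $k=\lfloor t^{1/C}\rfloor$ gives $D_f(t)\ge t^{1/(3C)}$ for all large $t$. ∎
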